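# Sparse Signal Reconstruction from Arbitrary Starting Points by Nonconvex Peaceman–Rachford Splitting: Sufficient Conditions and a Douglas–Rachford Cycle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence theorems for nonconvex splitting methods usually provide only a critical point. We give conditions under which Peaceman–Rachford splitting with fixed parameters converges linearly, from every starting point, to the sparsest solution of a noiseless system of $m$ equations in $n$ unknowns. The relaxation factors must satisfy $0<r+s<2$ and $(1-r)(1-s)>-1$, which covers ADMM and the Douglas–Rachford method. For half shrinkage we assume a lower sparse eigenvalue bound and a penalty in an explicit interval, which is nonempty for signals of limited dynamic range. For hard thresholding the signal amplitudes are arbitrary, and we assume that the row-orthonormalized, rescaled matrix has restricted isometry constant at most $c(m/n)^{3/2}$. Some dependence on $m/n$ is necessary: we construct stable Douglas–Rachford cycles for which this constant is at most $3(m/n)^{1/2}$ and arbitrarily small. A linearized hard thresholding scheme with $0<r+s<1$ converges under a restricted isometry bound independent of $m/n$.

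**Keywords.** Peaceman–Rachford splitting, Douglas–Rachford method, Sparse signal reconstruction, Half shrinkage, Restricted isometry property, Global convergence.

## 1. Introduction

Let $E\in\mathbb R^{m\times n}$ have rank $m$, let $x^\star\ne0$ be sparse, and put $b=Ex^\star$. Sparse signal reconstruction asks for the solution of

$$\min\ \|x\|_0\quad\text{s.t.}\quad Ex=b. \tag{1.1}$$

Write $\mathcal B=\{z:Ez=b\}$. A common approach is to apply a splitting method to

$$\min\ f(x)\quad\text{s.t.}\quad x-z=0,\quad z\in\mathcal B. \tag{1.2}$$

We consider two choices of $f$. For $f(x)=\sum_i|x_i|^{1/2}$, the proximal map is *half shrinkage* [17]. For the indicator function of $\{x:\|x\|_0\le K\}$, it is *hard thresholding*, which keeps $K$ entries of largest modulus.

Zhao and Lan [19] study a Bregman-type Peaceman–Rachford splitting method (PRSM) with two multiplier updates, and test it on a sparse reconstruction model with half shrinkage. For (1.2), without Bregman terms, their iteration is

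$$\begin{cases}
x^{k+1}\in\operatorname{prox}_{f/\beta}(z^k+\Lambda^k/\beta),\\
\Lambda^{k+\frac12}=\Lambda^k-r\beta(x^{k+1}-z^k),\\
z^{k+1}=\operatorname{proj}_{\mathcal B}(x^{k+1}-\Lambda^{k+\frac12}/\beta),\\
\Lambda^{k+1}=\Lambda^{k+\frac12}-s\beta(x^{k+1}-z^{k+1}).
\end{cases}\tag{1.3}$$

The case $(r,s)=(0,1)$ is ADMM, which here is equivalent to the Douglas–Rachford (DR) method. If one keeps the constraint $Ex=b$ and uses their kernel $\frac12x^\top(\mu I-\beta E^\top E)x$, the two updates merge into the linearized scheme

$$\begin{cases}
x^{k+1}\in\operatorname{prox}_{f/\mu}\big(x^k+\mu^{-1}E^\top[\Lambda^k-\beta(Ex^k-b)]\big),\\
\Lambda^{k+1}=\Lambda^k-(r+s)\beta(Ex^{k+1}-b).
\end{cases}\tag{1.4}$$

The question behind such experiments is whether the iterates find $x^\star$. The general nonconvex theory does not answer it. The results in [12, 13, 15, 19] require a smooth block, which (1.2) lacks, and they conclude stationarity. Recent work with nonsmooth blocks concerns local convergence [16] or KKT cluster points [20]. Stationarity says little here: for half shrinkage, every basic solution of $Ex=b$ gives a fixed point once the penalty is large enough (Remark 3.4).

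The closest earlier work is that of Hesse, Luke and Neumann [9]. For the sparsity constraint, they prove global convergence of alternating projections under a restricted isometry condition that forces $m>n/2$. Their convergence theorem for DR is local, as is that of [3]. Global results for nonconvex DR are known in special geometries, such as a sphere and a line [4] or a half-space and a finite set [1].

Other related results concern different hypotheses or algorithms. Barber and Sidky [2] analyze nonconvex ADMM under a restricted strong convexity assumption on the objective. Thresholding methods without multipliers have recovery guarantees when their iterates are truncated [5, 10, 14]. For half shrinkage with a fixed parameter, [18] establishes convergence to stationary points and local minimizers.

Throughout, we assume

$$\sigma:=r+s\in(0,2),\qquad \nu:=(1-r)(1-s)>-1. \tag{1.5}$$

This includes ADMM and all $r=s\in(0,1)$, but not $r=s=1$. Our contributions are as follows.

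- With half shrinkage, a lower sparse eigenvalue bound and a penalty in the interval (3.6) imply linear convergence to $x^\star$ from every starting point. This holds for (1.3), and for (1.4) with a convex kernel. No truncation, continuation or boundedness assumption is used (Theorem 3.3).
- With hard thresholding, (1.3) reconstructs every $K$-sparse signal from every starting point if the rescaled row-space projector has restricted isometry constant of order $2K$ at most $c(m/n)^{3/2}$ (Theorem 3.5). For Gaussian matrices, this allows sparsity proportional to $n$ at every fixed ratio $m/n$.
- No positive bound on that constant which is independent of $m/n$ guarantees global convergence of DR (Theorem 4.2). For (1.4) with $\mu=\beta$ and $r+s<1$, such a bound on $E$ does suffice (Theorem 3.6).

To our knowledge, these are the first exact recovery theorems for these nonconvex iterations from arbitrary starting points. Basis pursuit also succeeds under our hypotheses, and we claim no advantage over it in the number of measurements.

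Section 2 collects the tools. Section 3 proves the convergence theorems. Section 4 treats Gaussian measurements and constructs the cycle. Section 5 lists remaining questions.

## 2. Preliminaries

Let $S=\operatorname{supp}x^\star$, $d=|S|$ and $x_{\min}=\min_{j\in S}|x^\star_j|$. We write $\mathbb R^S$ for the vectors supported on $S$, and $v_S$ for the projection of $v$ onto $\mathbb R^S$. Let $P$ be the orthogonal projector onto the row space of $E$, and let $Q=I-P$. The proximal map is

$$\operatorname{prox}_{\gamma f}(w)=\arg\min_x\{\gamma f(x)+\tfrac12\|x-w\|^2\}.$$

Our convergence results hold for every selection of minimizers. Linear convergence means R-linear convergence.

**Definition 2.1.** A matrix $H$ has *lower bound $\alpha>0$ of order $N$* if $\|Hv\|^2\ge\alpha\|v\|^2$ whenever $\|v\|_0\le N$. It satisfies $\mathrm{RIP}(N,\varepsilon)$ if $\big|\|Hv\|^2-\|v\|^2\big|\le\varepsilon\|v\|^2$ for all such $v$.

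**Lemma 2.2** (cf. [17]). *Let $t>0$, let the scalar $x$ minimize $t^{3/2}|x|^{1/2}+\frac12(x-w)^2$, and put $y=w-x$. If $x=0$, then $|y|\le3t/2$. If $x\ne0$, then*

$$|x|\ge t,\qquad y=\psi(x):=\frac{t^{3/2}\operatorname{sgn}x}{2\sqrt{|x|}},\qquad |y|\le\frac t2,\qquad xy\ge\frac{t^2}2 .$$

*Proof.* If $x=0$, compare its objective value with that of $t\operatorname{sgn}w$. If $x\neq0$, stationarity gives $y=\psi(x)$. Comparison with $0$ then gives $t^{3/2}|x|^{1/2}\le x^2$, so $|x|\ge t$. The other bounds follow. □

**Lemma 2.3** (cf. [14]). *Let $d\le K\le n$ and let $x$ be a hard thresholding of $w$. Put $y=w-x$, $e=x-x^\star$ and $a=x_{S^c}$. Then*

$$\langle y,a\rangle=0,\qquad \|y_S\|\le\|a\|,\qquad -\langle y,e\rangle\le\|a\|\|e_S\|\le\tfrac12\|e\|^2 .$$

*If $K>d$, then also $\|y\|_\infty\le\|a\|$.*

*Proof.* Let $T$ be the set of $K$ retained indices. Then $y$ vanishes on $T$, and $\|y\|_\infty\le|x_i|$ for $i\in T$. Moreover $|T\setminus S|\ge|S\setminus T|$, and $T\setminus S\ne\emptyset$ if $K>d$. Finally, $\langle y,e\rangle=\langle y_S,e_S\rangle$ and $\|e\|^2=\|e_S\|^2+\|a\|^2$. □

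The next lemma is a form of the standard duality between null space properties and dual certificates; see [7, Chapter 4].

**Lemma 2.4.** *Suppose that $\|H\|\le1$ and that $H$ has lower bound $\alpha$ of order $K+d$. For every $g\in\mathbb R^S$ there is $p^\star$ such that*

$$(H^\top p^\star)_S=g,\qquad \|p^\star\|\le\frac{\|g\|}{\sqrt\alpha},\qquad \|(H^\top p^\star)_{S^c}\|_\infty\le\frac{\|g\|}{\sqrt{\alpha K}} .$$

*Proof.* Given $v$, obtain $v'$ from $v_{S^c}$ by deleting its $K$ entries of largest modulus. Then $\|v'\|_\infty\le\|v_{S^c}\|_1/K$, so $\|v'\|\le\|v_{S^c}\|_1/\sqrt K$. Since $\sqrt\alpha\|v_S\|\le\|H(v-v')\|$, we obtain

$$\langle g,v\rangle\le\frac{\|g\|}{\sqrt\alpha}\|Hv\|+\frac{\|g\|}{\sqrt{\alpha K}}\|v_{S^c}\|_1 .$$

The right side is the support function of the compact convex set

$$\{H^\top p+u:\ \|p\|\le\|g\|/\sqrt\alpha,\ u_S=0,\ \|u\|_\infty\le\|g\|/\sqrt{\alpha K}\}.$$

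Hence $g$ belongs to this set. □

**Lemma 2.5.** *Assume (1.5) and put $\chi=(1-\nu)/\sigma$. Then $\chi>0$, and there are constants $\eta>0$ and $0<c_0\le\min\{\frac12,1-\frac\sigma2\}$, depending only on $(r,s)$, with the following property. For vectors $\xi,\xi',q$, define*

$$q'=(1-\sigma)q-r(\xi'-\xi),\qquad h=\xi'-\xi+sq,$$

$$V(\xi,q)=\frac1\chi\Big(\frac12\Big\|\chi\xi-\frac s\sigma q\Big\|^2+\eta\|q\|^2\Big).$$

*Then*

$$\langle h,\xi'\rangle\ge V(\xi',q')-V(\xi,q)+c_0(\|h\|^2+\|q'\|^2).$$

*Proof.* Since $rs\le\sigma^2/4<\sigma$, we have $|\nu|<1$ and $\chi=1-rs/\sigma>0$. It suffices to treat scalars. Substitution gives

$$q'=\nu q-rh,\qquad h=(\chi\xi'-sq'/\sigma)-(\chi\xi-sq/\sigma).$$

Therefore

$$\chi\,[h\xi'-V(\xi',q')+V(\xi,q)]=F:=\tfrac12h^2+\tfrac s\sigma hq'-\eta(q'^2-q^2).$$

It remains to choose $\eta>0$ so that $F$ is positive definite in $(h,q)$.

If $r=0$, then $F=\frac12h^2+\nu hq+\eta(1-\nu^2)q^2$, and a large $\eta$ works.

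Let $r\ne0$. We first check that $2\chi>1+|\nu|$. For $\nu\le0$ this follows from $\sigma<2$. For $\nu>0$ it follows from

$$\sigma(2\chi-1-\nu)=\sigma^2-rs(2+\sigma)\ge\sigma^2(2-\sigma)/4>0 .$$

Choose $\eta=(2\chi-1-\nu^2)/(4r^2)>0$. In the coordinates $(q,q')$,

$$r^2F=\frac{2\chi-1+\nu^2}{4}(q^2+q'^2)-\chi\nu qq' .$$

This form is positive definite because $2\chi(1-|\nu|)>1-\nu^2$. □

We also use the following fact. It follows from [7, Theorem 9.11] and the concentration inequalities for Gaussian matrices [7] and random projections [6].

**Lemma 2.6.** *There are absolute constants $c,C>0$ such that the following holds. If $E$ has independent standard normal entries, $0<\varepsilon<1$ and $m\ge C\varepsilon^{-2}N\log(en/N)$, then each of $E/\sqrt m$ and $\sqrt{n/m}\,P$ satisfies $\mathrm{RIP}(N,\varepsilon)$ with probability at least $1-2\exp(-c\varepsilon^2m)$.*

## 3. Convergence Analysis

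As in [11], we regard each scheme as a linear system in feedback with a nonlinear map. Let $w^k$ be the argument of the proximal map that produces $x^k$, and put

$$e^k=x^k-x^\star,\qquad y^k=w^k-x^k .$$

For (1.3), set $H=P$, $p^k=P\Lambda^k/\beta$ and $q^k=Q\Lambda^{k-\frac12}/\beta$. For $k\ge1$ we have

$$z^k=x^\star+Qe^k-q^k,\qquad Q\Lambda^k/\beta=(1-s)q^k,$$

and hence $w^{k+1}=x^\star+Qe^k-sq^k+p^k$. Put $V^k=V(Qe^k,q^k)$. For $k\ge2$,

$$q^k=(1-\sigma)q^{k-1}-rQ(e^k-e^{k-1}),\qquad h^k:=Q(e^k-e^{k-1})+sq^{k-1}. \tag{3.1}$$

For (1.4), set $H=\sqrt{\beta/\mu}\,E$, $p^k=\Lambda^k/\sqrt{\beta\mu}$, $q^k=0$ and

$$h^k=(I-H^\top H)(e^k-e^{k-1}),\qquad V^k=\tfrac12\langle e^k,(I-H^\top H)e^k\rangle .$$

In both cases, for $k\ge2$,

$$y^k=H^\top(p^{k-1}-He^k)-h^k,\qquad p^k=p^{k-1}-\sigma He^k. \tag{3.2}$$

Given a reference vector $p^\star$, define

$$y^\star=H^\top p^\star,\qquad W^k=\frac{\|p^k-p^\star\|^2}{2\sigma}+V^k,\qquad D_k^2=\|He^k\|^2+\|h^k\|^2+\|q^k\|^2 .$$

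Except in Theorem 3.6, we assume $\mu\ge\beta\|E\|^2$ in (1.4). Thus $\|H\|\le1$ and $W^k\ge0$.

The first lemma is an analogue of the contraction inequalities for convex symmetric ADMM [8]. It uses no property of $f$.

**Lemma 3.1.** *For every $p^\star$ and every $k\ge2$,*

$$W^k-W^{k-1}\le-c_0D_k^2-\langle y^k-y^\star,e^k\rangle. \tag{3.3}$$

*Proof.* By (3.2),

$$-\langle y^k-y^\star,e^k\rangle=\frac{\|p^k-p^\star\|^2-\|p^{k-1}-p^\star\|^2}{2\sigma}+\Big(1-\frac\sigma2\Big)\|He^k\|^2+\langle h^k,e^k\rangle. \tag{3.4}$$

For (1.3), the last term equals $\langle h^k,Qe^k\rangle$, and Lemma 2.5 applies. For (1.4), it equals $V^k-V^{k-1}+\frac12\langle h^k,e^k-e^{k-1}\rangle$. Here $\langle h^k,e^k-e^{k-1}\rangle\ge\|h^k\|^2$, because $0\preceq I-H^\top H\preceq I$. □

**Lemma 3.2.** *Let $H$ be injective on $\mathbb R^S$. Suppose that, for all large $k$,*

$$\operatorname{supp}x^k\subseteq S,\qquad \|(y^k-y^\star)_S\|\le\|e^k\|,\qquad W^k\le W^{k-1}-\tfrac{c_0}2D_k^2 .$$

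*Then $x^k\to x^\star$ linearly.*

*Proof.* Let $k$ be large, and let $C$ denote constants independent of $k$. Injectivity gives $\|e^k\|\le CD_k$.

Write $p^k-p^\star=u^k+\bar u$, where $u^k\in H(\mathbb R^S)$ and $\bar u\perp H(\mathbb R^S)$. By (3.2), $\bar u$ does not depend on $k$, and

$$H^\top(p^k-p^\star)=y^k-y^\star+(1-\sigma)H^\top He^k+h^k. \tag{3.5}$$

The map $u\mapsto(H^\top u)_S$ vanishes at $\bar u$ and is injective on $H(\mathbb R^S)$. So (3.5) gives $\|u^k\|\le CD_k$.

It follows that $U^k:=W^k-\|\bar u\|^2/(2\sigma)$ satisfies

$$0\le U^k\le CD_k^2\le\frac{2C}{c_0}(U^{k-1}-U^k).$$

Thus $U^k$, $D_k$ and $\|e^k\|$ decay geometrically. □

For half shrinkage the iterates may be dense, so a sparse eigenvalue bound cannot always be applied. However, each nonzero entry of $x^k$ contributes at least $t^2/2$ to $\langle y^k,x^k\rangle$, while $\langle y^k,x^\star\rangle$ is bounded independently of the iterate. Dense iterates therefore also decrease $W^k$.

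**Theorem 3.3** (Half shrinkage). *Assume (1.5) and let $f(x)=\sum_i|x_i|^{1/2}$. Consider either (1.3) with $t=\beta^{-2/3}$, or (1.4) with $\mu\ge\beta\|E\|^2$ and $t=\mu^{-2/3}$. Suppose that, for some integer $K\ge1$, the matrix $H$ has lower bound $\alpha$ of order $K+d$ and*

$$\frac{12\|x^\star\|_1}{K}\le t\le\frac{c_0}{16}\,\alpha\,x_{\min}. \tag{3.6}$$

*Then $x^\star$ is the unique solution of (1.1), and $x^k\to x^\star$ linearly from every starting point. With $p^\star$ chosen in the proof, at most $4W^1/t^2$ indices $k\ge2$ satisfy $\operatorname{supp}x^k\ne S$.*

*Proof.* Put $\omega=t/x_{\min}$, so that $\omega\le c_0\alpha/16$, where $\alpha\le1$. We have $d\le\|x^\star\|_1/x_{\min}\le K\omega/12$. In particular $d\le K$, so the lower bound gives uniqueness in (1.1).

Define $g\in\mathbb R^S$ by $g_j=\psi(x_j^\star)$. Then

$$\|g\|^2\le dt^2\omega/4\le Kt^2\omega^2/48\le c_0\alpha^2Kt^2/4 .$$

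Lemma 2.4 provides $p^\star$ with

$$y^\star_S=g,\qquad\|p^\star\|^2\le c_0Kt^2/4,\qquad\|y^\star_{S^c}\|_\infty^2\le c_0\alpha t^2/4. \tag{3.7}$$

Fix $k\ge2$ and omit the superscript $k$.

*Case 1: $\|x\|_0>K$.* By Lemma 2.2, (3.6) and (3.7),

$$\begin{aligned}
-\langle y-y^\star,e\rangle&=\langle y,x^\star\rangle-\langle y,x\rangle+\langle p^\star,He\rangle\\
&\le\frac32t\|x^\star\|_1-\frac{Kt^2}2+\frac{\|p^\star\|^2}{2c_0}+\frac{c_0}2\|He\|^2\\
&\le\frac{c_0}2\|He\|^2-\frac{Kt^2}4 .
\end{aligned}$$

*Case 2: $\|x\|_0\le K$.* We first show that

$$|y_j-g_j|\le4\omega|e_j|\qquad(j\in S). \tag{3.8}$$

If $|e_j|\ge x_{\min}/2$, this follows from $|y_j-g_j|\le2t$. Otherwise $x_j$ has the sign of $x^\star_j$, and $|x_j|\ge x_{\min}/2$. Then $y_j=\psi(x_j)$, and $|\psi'|\le\frac14(2\omega)^{3/2}\le\omega$ between $x_j$ and $x_j^\star$. This proves (3.8).

For $i\notin S$ with $x_i\ne0$, Lemma 2.2 and (3.7) give

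$$(y_i^\star-y_i)x_i\le\frac{c_0\alpha}4x_i^2+\frac{(y_i^\star)^2}{c_0\alpha}-\frac{t^2}2\le\frac{c_0\alpha}4x_i^2-\frac{t^2}4 .$$

Sum over all coordinates, using $4\omega\le c_0\alpha/4$ and $\alpha\|e\|^2\le\|He\|^2$. The result is

$$-\langle y-y^\star,e\rangle\le\frac{c_0}4\|He\|^2-\frac{t^2}4|\operatorname{supp}x\setminus S| .$$

In both cases, Lemma 3.1 yields

$$W^k\le W^{k-1}-\frac{c_0}2D_k^2-\frac{t^2}4\,\mathbf 1\{\operatorname{supp}x^k\not\subseteq S\}. \tag{3.9}$$

If $\operatorname{supp}x^k$ is a proper subset of $S$, then $\frac{c_0}2D_k^2\ge\frac{c_0}2\alpha x_{\min}^2\ge t^2/4$. So every iteration with incorrect support lowers $W^k$ by at least $t^2/4$. This proves the bound on their number. After the last such iteration, (3.8) and (3.9) allow us to apply Lemma 3.2. □

**Remark 3.4.** The integer $K$ is not an input of this algorithm. Both an upper and a lower restriction on $t$ are needed.

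(i) Nonzero entries of $x^k$ have modulus at least $t$, so recovery requires $t\le x_{\min}$.

(ii) Let $\hat x\in\mathcal B$ have nonzero entries of modulus greater than $t$. Suppose that some $y\in\operatorname{ran}P$ satisfies $y_i=\psi(\hat x_i)$ on its support and $|y_i|<3t/2$ elsewhere. The function $u+\psi(u)$ increases from $3t/2$ on $[t,\infty)$, so Lemma 2.2 shows that $\hat x$ is the half shrinkage of $\hat x+y$. Hence $(x,z,\Lambda)=(\hat x,\hat x,\beta y)$ is a fixed point of (1.3). If the support of $\hat x$ indexes independent columns, one can take $y=O(t^{3/2})$. Thus every basic solution gives a fixed point for large $\beta$.

(iii) The theorem becomes false if both constants in (3.6) are replaced by $1$. Let $K\ge3d$, $t=d/K$, $x^\star=(\mathbf 1_d,0)$ and $\hat x=(0,2t\mathbf 1_{2K})$, and let $\ker E$ be spanned by $x^\star-\hat x$. Then $P$ has lower bound $\alpha=4t/(1+8t)\ge t$ of order $K+d$. The vector $y=(\sqrt2\,t\mathbf 1_d,\ 2^{-3/2}t\mathbf 1_{2K})$ is orthogonal to $x^\star-\hat x$ and satisfies (ii).

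For hard thresholding, (3.3) and Lemma 2.3 do not show that $W^k$ decreases. The possible increase is controlled by the entries of $x^k$ outside $S$. We absorb it using a second copy of (3.3), projected onto a subspace orthogonal to $\mathbb R^S$.

**Theorem 3.5** (Hard thresholding). *Assume (1.5), and put $\delta=m/n$ and $c_1=c_0^4/800$. Let $d\le K\le n$, and suppose that $\delta^{-1/2}P$ satisfies $\mathrm{RIP}(2K,c_1\delta^{3/2})$. Then (1.3) with hard thresholding satisfies $x^k\to x^\star$ linearly from every starting point.*

*Proof.* Put $\varepsilon=c_1\delta^{3/2}<1/8$ and take $p^\star=0$. Fix $k\ge2$, omit the index $k$ on $x,y,e,h,D$, and put $a=x_{S^c}$.

*Step 1: the full energy.* The hypothesis gives $\|e\|^2\le2D^2/\delta$. By Lemmas 2.3 and 3.1,

$$W^k-W^{k-1}\le-c_0D^2+\|a\|\|e\|\le-\frac{c_0}2D^2+\frac{\|a\|^2}{c_0\delta}. \tag{3.10}$$

*Step 2: the projected energy.* Let $R$ and $R'$ be the orthogonal projectors onto $P(\mathbb R^S)$ and $Q(\mathbb R^S)$. Then $\Pi=I-R-R'$ is an orthogonal projector that commutes with $P$ and vanishes on $\mathbb R^S$.

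Consequently, the sequences $\Pi e^k,\Pi y^k,\Pi p^k,\Pi q^k,\Pi h^k$ again satisfy (3.1) and (3.2). Let $\widehat W^k$ be the energy formed from them, so that $0\le\widehat W^k\le W^k$. Since $\Pi e=\Pi a$ and $\langle y,a\rangle=0$, the proof of Lemma 3.1 gives

$$\widehat W^k-\widehat W^{k-1}\le-c_0\|P\Pi a\|^2+\langle y,Ra\rangle+\langle y,R'a\rangle. \tag{3.11}$$

We estimate the three terms. First,

$$\|P\Pi a\|^2=\min_{g\in\mathbb R^S}\|P(a-g)\|^2\ge\frac\delta2\|a\|^2 .$$

Second, $a$ is supported outside $S$, so the hypothesis gives $\|(Pa)_S\|\le\varepsilon\delta\|a\|$. Write $Ra=Pg$ with $g\in\mathbb R^S$. Then $(Pg)_S=(Pa)_S$, and therefore $\|g\|\le2\varepsilon\|a\|$. By (3.2), $Qy=-h$. Hence

$$\langle y,Ra\rangle=\langle y+h,g\rangle\le2\varepsilon\|a\|(\|a\|+D).$$

Third, we claim that $\|R'a\|\le3\delta\sqrt\varepsilon\,\|a\|$.

- If $1-\delta\ge2\varepsilon$, the principal submatrix $Q_{SS}$ has smallest eigenvalue at least $\varepsilon$. As $(Qa)_S=-(Pa)_S$, we get $\|R'a\|^2\le\|(Pa)_S\|^2/\varepsilon\le\varepsilon\delta^2\|a\|^2$.
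- If $1-\delta<2\varepsilon$, then $\delta>3/4$ and $\|R'a\|^2\le\|Qa\|^2\le3\varepsilon\|a\|^2$.

The claim follows, and

$$\langle y,R'a\rangle=-\langle h,R'a\rangle\le3\delta\sqrt\varepsilon\,\|a\|D .$$

Note that $2\varepsilon\le c_0\delta/8$ and $2\varepsilon+3\delta\sqrt\varepsilon\le5\sqrt{c_1}\,\delta^{3/2}$. Thus (3.11) becomes

$$\widehat W^k-\widehat W^{k-1}\le-\frac{3c_0\delta}8\|a\|^2+5\sqrt{c_1}\,\delta^{3/2}\|a\|D. \tag{3.12}$$

*Step 3: a Lyapunov function.* Put $\Phi^k=\widehat W^k+\frac{c_0^2\delta^2}8W^k$. Combining (3.10) and (3.12), and maximizing over $\|a\|$, we find

$$\begin{aligned}
\Phi^k-\Phi^{k-1}&\le-\frac{c_0\delta}4\|a\|^2+5\sqrt{c_1}\,\delta^{3/2}\|a\|D-\frac{c_0^3\delta^2}{16}D^2\\
&\le\Big(\frac{25c_1}{c_0}-\frac{c_0^3}{16}\Big)\delta^2D^2=-\frac{c_0^3\delta^2}{32}D^2 .
\end{aligned}\tag{3.13}$$

Hence $\sum_kD_k^2<\infty$, and $x^k\to x^\star$.

*Step 4: the rate.* If $K=d$, then eventually $\operatorname{supp}x^k=S$ and $y^k_S=0$. Lemma 3.2 applies by (3.10).

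If $K>d$, Lemma 2.3 gives $\|y^k\|\le\sqrt n\,\|e^k\|$. Since $H^\top p^k=p^k$, (3.5) then yields $\Phi^k\le CD_k^2$ for a constant $C$. By (3.13), $\Phi^k$ and $D_k$ decay geometrically. □

A long linearized step removes the factor $\delta^{3/2}$. In the next result the kernel need not be convex.

**Theorem 3.6.** *Let $0<\sigma<1$ and $d\le K\le n$. Suppose that $E$ satisfies $\mathrm{RIP}(3K,\varepsilon)$ with $\varepsilon<(1-\sigma)/(2+\sigma)$. Then (1.4) with hard thresholding and $\mu=\beta$ satisfies $\sum_k\|x^k-x^\star\|^2<\infty$ from every starting point.*

*Proof.* Identity (3.4) does not require $\|H\|\le1$. With $H=E$ and $p^\star=0$, it reads

$$-\langle y^k,e^k\rangle=\frac{\|p^k\|^2-\|p^{k-1}\|^2}{2\sigma}+\|e^k\|^2-\frac\sigma2\|Ee^k\|^2+\langle(E^\top E-I)e^{k-1},e^k\rangle .$$

For $k\ge2$, the last term has modulus at most $\frac\varepsilon2(\|e^{k-1}\|^2+\|e^k\|^2)$. The left side is at most $\frac12\|e^k\|^2$ by Lemma 2.3. Therefore the nonnegative quantity $\|p^k\|^2/(2\sigma)+\frac\varepsilon2\|e^k\|^2$ decreases at step $k$ by at least $\frac12[1-\sigma-\varepsilon(2+\sigma)]\|e^k\|^2$. □

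## 4. An Application and a Counterexample

We first apply the theorems to Gaussian measurements.

**Corollary 4.1.** *Assume (1.5), and let $E$ have independent standard normal entries. There is $c=c(r,s)>0$ such that the following hold, simultaneously for all indicated signals and all starting points.*

(i) *With probability at least $1-2e^{-cm}$, every $x^\star$ satisfying*

$$\frac{\|x^\star\|_1}{x_{\min}}\le\frac{c\,m^2}{n\log(en/m)}$$

*is reconstructed by (1.3) with half shrinkage, for all $\beta$ in a nonempty interval determined by (3.6).*

(ii) *If $K\log(en/K)\le cm^4/n^3$, then with probability at least $1-2e^{-cm^4/n^3}$, (1.3) with hard thresholding reconstructs every $K$-sparse signal.*

(iii) *If $\sigma<1$ and $K\log(en/K)\le cm$, then with probability at least $1-2e^{-cm}$, the scheme of Theorem 3.6, applied to $(E,b)/\sqrt m$, reconstructs every $K$-sparse signal.*

*Proof.* Apply Lemma 2.6. For (i), take $\varepsilon=1/2$, $\alpha=m/(2n)$, order $2K$, and $K$ a small multiple of $m/\log(en/m)$. For small $c$, we have $d\le K$ and (3.6) is nonempty. For (ii), take $\varepsilon=c_1(m/n)^{3/2}$. For (iii), take $\varepsilon=(1-\sigma)/4$. □

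We now show that Theorem 3.5 cannot hold with a bound independent of $m/n$. For $(r,s)=(0,1)$, $z^0\in\mathcal B$ and $\Lambda^0\in\operatorname{ran}P$, scheme (1.3) is the DR iteration

$$w^{k+1}=w^k+\operatorname{proj}_{\mathcal B}(2x^k-w^k)-x^k,$$

where $x^k$ is a hard thresholding of $w^k$ and $w^1$ is arbitrary. Equivalently,

$$w^{k+1}=x^k-Pe^k+p^k,\qquad p^k=p^{k-1}-Pe^k\in\operatorname{ran}P. \tag{4.1}$$

**Theorem 4.2.** *For every $K\ge1$ there are instances with $\|x^\star\|_0=K$ and arbitrarily small $\delta=m/n$ such that*

(i) *$\delta^{-1/2}P$ satisfies $\mathrm{RIP}(2K,3\sqrt\delta)$;*

(ii) *DR has a periodic orbit along which $x^k$ is not constant;*

(iii) *$x^k$ fails to converge for a nonempty open set of starting points $w^1$.*

*Proof.* We construct the orbit in two coordinates and then embed it. Let $N$ be a large odd integer, and put

$$\varphi=\frac{2\pi}N,\qquad\rho=\cos\varphi,\qquad\kappa=-2\varphi,\qquad M=\sin^2\!\varphi\begin{pmatrix}1&\kappa\\ \kappa&1\end{pmatrix}.$$

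In Steps 1–3, $x^\star=(1,0)$, one entry is retained, and $M$ replaces $P$ in (4.1). Subtracting consecutive instances of (4.1) gives

$$w^{k+1}-w^k=x^k-x^{k-1}-2Me^k+Me^{k-1}. \tag{4.2}$$

*Step 1: two damped oscillations.* Let $T_0\in(\pi,2\pi)$ satisfy $\tan(T_0/2)=-\pi$. Let $L$ be an integer with $T:=L\varphi=T_0+O(\varphi)$, to be specified below. Consider

$$X_j=1+\rho^j[(X_0-1)\cos j\varphi+A\sin j\varphi],\qquad Y_j=\kappa+\rho^j[(Y_0-\kappa)\cos j\varphi+B\sin j\varphi].$$

Both $X_j-1$ and $Y_j-\kappa$ solve $u_{j+1}=2\rho^2u_j-\rho^2u_{j-1}$. We determine $A,B,X_0,Y_0$ from

$$\sum_{j=1}^L(X_j-1)=N-1,\qquad\sum_{j=1}^{N-1}Y_j=0, \tag{4.3}$$

$$X_0=-\kappa\tan^2\!\varphi\;Y_{N-1},\qquad Y_0=-\kappa\tan^2\!\varphi\;X_L. \tag{4.4}$$

Since $(1-\rho e^{i\varphi})^{-1}=1+i\cot\varphi$, summing the geometric series turns (4.3) into

$$\begin{aligned}
(X_0-1)\rho^L\sin T+A(1-\rho^L\cos T)&=(N-1)\tan\varphi,\\
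(1-\rho^N)(Y_0-\kappa+B\cot\varphi)&=4\pi+Y_0 .
\end{aligned}$$

Here

$$\rho^L=1-\tfrac12T\varphi+O(\varphi^2),\qquad 1-\rho^N=\pi\varphi+O(\varphi^2),\qquad (N-1)\tan\varphi=2\pi-\varphi+O(\varphi^2).$$

Thus $A,B,X_L,Y_{N-1}$ are affine functions of $(X_0,Y_0)$ with bounded coefficients. For small $\varphi$, (4.4) therefore has a unique solution, and $X_0,Y_0=O(\varphi^3)$. It follows that

$$A=\frac{2\pi+\sin T_0}{1-\cos T_0}+O(\varphi)=\pi+O(\varphi),\qquad B=4+O(\varphi).$$

Up to $O(\varphi^2)$, the resulting expression for $X_L$ is a smooth function of $(T,\varphi)$. At $\varphi=0$ this function is

$$1-\cos T+\frac{(2\pi+\sin T)\sin T}{1-\cos T}=2+2\pi\cot\frac T2 .$$

It vanishes at $T_0$ with derivative $-(\pi+\pi^{-1})$. Hence, for an absolute constant $C_1$,

$$\frac{X_L}\varphi=C_1-(\pi+\pi^{-1})\Big(L-\frac{NT_0}{2\pi}\Big)+O(\varphi).$$

The number $T_0/(2\pi)$ is irrational, since otherwise $\tan(T_0/2)=-\pi$ would be algebraic. Its large odd multiples are therefore dense modulo one. So we can choose odd $N\to\infty$ and integers $L$ such that

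$$X_L=6\varphi+o(\varphi). \tag{4.5}$$

*Step 2: a periodic solution of (4.1).* Define a sequence of period $N-1+L$ by

$$x^k=(0,Y_k)\quad(1\le k\le N-1),\qquad x^{N-1+j}=(X_j,0)\quad(1\le j\le L).$$

Call coordinate 2 *active* in the first phase, and coordinate 1 active in the second. By (4.3), the errors $e^k$ sum to zero over a period. Thus (4.1) defines periodic sequences $p^k,w^k$ for every $p^0\in\mathbb R^2$.

Choose the two entries of $p^0$ so that $w_2^1=Y_1$ and $w_1^N=X_1$. Then (4.2) and the recurrence in Step 1 show that $w^k_i=x^k_i$ whenever $i$ is active. At the first transition within each phase, the contribution of the previously active coordinate is accounted for exactly by (4.4).

*Step 3: the active coordinate is strictly larger in modulus.* Put $g(u)=1-\cos u+\pi\sin u$. This function is positive on $(0,T_0)$, with $g'(0)=\pi$ and $g'(T_0)=-\pi$. Uniformly over the two phases,

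$$X_j=g(j\varphi)+O(\varphi),\qquad X_j-X_{j-1}=\varphi g'(j\varphi)+O(\varphi^2), \tag{4.6}$$

$$Y_k=-2\varphi(1-\cos k\varphi)+(4+O(\varphi))\sin k\varphi+O(\varphi^2). \tag{4.7}$$

Consider the first phase. By (4.2), (4.5) and (4.6),

$$w_1^1=2X_L-X_{L-1}+O(\varphi^2)=(6-\pi)\varphi+o(\varphi).$$

For $2\le k\le N-1$, (4.2) gives $w_1^{k+1}-w_1^k=\varphi^2+O(\varphi^3)$. Summing backwards from $w_1^N=X_1=\pi\varphi+O(\varphi^2)$ yields

$$w_1^k=\varphi(k\varphi-\pi)+O(\varphi^2)\qquad(2\le k\le N).$$

In particular, $|w_1^k|\le(\pi+o(1))\varphi$ throughout this phase. If $|\sin k\varphi|\ge3\varphi$, then (4.7) gives $|Y_k|\ge4\varphi$. Otherwise $k$ lies within a bounded distance of $0$, $N$ or $N/2$.

- Near $0$ or $N$, we have $|Y_k|=4\varphi\min\{k,N-k\}+O(\varphi^2)$.
- Near $N/2$, we have $w_1^k=O(\varphi^2)$ and $Y_k=-4\varphi(1+k-N/2)+O(\varphi^2)$. Since $N$ is odd, $|Y_k|\ge2\varphi-O(\varphi^2)$.

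Thus $|Y_k|>|w_1^k|$ in every case.

Consider the second phase. By (4.2) and (4.7),

$$w_2^N=2Y_{N-1}-Y_{N-2}+O(\varphi^2)=O(\varphi^2),\qquad w_2^{N+1}=4\varphi+O(\varphi^2).$$

The later increments of $w_2^k$ in this phase are $O(\varphi^3)$, so it stays equal to $4\varphi+O(\varphi^2)$.

On the other hand, $X_1=\pi\varphi+O(\varphi^2)$ and $X_2=2\pi\varphi+O(\varphi^2)$. By (4.6), $X_j$ increases while $j\varphi$ is near $0$, decreases while $j\varphi$ is near $T_0$, and is bounded below by a positive constant in between. With (4.5), this gives $X_j\ge(6-o(1))\varphi$ for $2\le j\le L$. The active coordinate is again strictly larger.

Fix a large $N$ for which all these inequalities hold.

*Step 4: embedding.* Put $\delta_0=\sin^2\varphi$ and $\widetilde M=M\oplus\delta_0I_{K-1}$, so that $0\prec\widetilde M\prec I$. Let $n$ be large, let $m=\lfloor\delta_0n\rfloor$, and let $P_0$ be an orthogonal projector of rank $m$.

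Choose $K+1$ vectors in $\operatorname{ran}P_0$ with Gram matrix $\widetilde M$, and $K+1$ vectors in $\ker P_0$ with Gram matrix $I-\widetilde M$. The sums of corresponding vectors form an orthonormal family $v_1,\dots,v_{K+1}$. Complete it by a uniformly random orthonormal basis of its orthogonal complement, and set

$$P_{ij}=\langle v_i,P_0v_j\rangle .$$

This is an orthogonal projector of rank $m$ with leading block $\widetilde M$.

For distinct $i,j>K+1$, the vectors $v_i$ and $(v_i\pm v_j)/\sqrt2$ are uniform on the unit sphere of that complement. Concentration on the sphere and a union bound show that, outside the leading block, the entries of $P-\delta_0I$ tend uniformly to zero in probability as $n\to\infty$. Since $2\varphi<3\sin\varphi$, we may fix a realization satisfying (i) in which these entries are as small as we wish. Let the rows of $E$ be an orthonormal basis of $\operatorname{ran}P$.

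Extend $x^\star$ and every $x^k$ by the same large constant in coordinates $3,\dots,K+1$, and by zero in the remaining coordinates. Extend $p^k$ to $P(M^{-1}p^k,0)$. Then (4.1) reproduces the orbit above in the first two coordinates, and $w^k_i=x_i^\star$ for $3\le i\le K+1$. All other entries of $w^k$ are as small as we wish. Hence $x^k$ is the unique hard thresholding of $w^k$, which proves (ii).

For a fixed retained index set, the DR map is the average of the identity and a product of two reflections, so it is nonexpansive. Along the periodic orbit, the retained entries exceed all others in modulus by a positive margin. Every sufficiently close starting point therefore retains the same index sets and remains close to the orbit for all time. This proves (iii). □

## 5. Concluding Remarks

For noiseless data and relaxation factors satisfying (1.5), we have given conditions under which nonconvex PRSM finds the sparse signal from every starting point. For half shrinkage the penalty must be moderate, since a large penalty creates false fixed points. For hard thresholding, the restricted isometry constant that DR tolerates necessarily deteriorates with the sampling ratio.

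The following questions remain open.

(a) Theorems 3.5 and 4.2 place the critical exponent of $m/n$ for DR between $1/2$ and $3/2$. What is its exact value?

(b) Can an adaptive penalty remove the dynamic range restriction in Theorem 3.3 while retaining arbitrary starting points?

(c) What recovery guarantees hold for noisy data and for the nonseparable three-block model of [19]?
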